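# Risk-Seeking Bayesian Optimization with a Hidden Environment: Exact Minimax Exponents for Gaussian-Mixture Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-seeking Bayesian optimization aims at the largest of $T$ random rewards. That reward is decided by events of probability about $1/T$, and existing guarantees require either an observed environment or exactly Gaussian rewards. We study rewards $f(x,w)+\rho(x,w)Z$, where $Z$ is standard normal and the environment $w$ is never observed and has an arbitrary unknown distribution. We assume that $\rho$ lies in a known interval $[\underline\rho,\overline\rho]\subset(0,\infty)$. As functions of $x\in[0,1]^d$, both $f$ and $\rho$ have norm at most $B>\overline\rho$ for a Matérn-$\nu$ or squared exponential kernel with a constant term. We determine the minimax extreme regret up to a factor $T^{o(1)}$. If the environment changes only the mean, the exponent is $\nu/(2\nu+d)$, or $1/2$ for the squared exponential kernel, as in risk-neutral optimization. If it also changes the noise level, a polynomial rate is possible exactly when $\overline\rho<\sqrt2\,\underline\rho$. The optimal exponent is then a maximum of Jacobi's elliptic zeta function.

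## 1 INTRODUCTION

In many black-box optimization tasks only the best outcome is kept, such as the best sample from a series of syntheses or the best model from a series of training runs. Random variation then helps the learner. Iwazaki et al. (2024) formalized this task as *risk-seeking* Bayesian optimization (BO) and measured performance by the *extreme regret*. They analyzed two models. In one, the uncontrollable factor is observed and has a known distribution on a finite set. In the other, it is unobserved and the reward at each input is exactly Gaussian.

Some restriction is needed in the unobserved case. The best of $T$ rewards depends on the tail at probability $1/T$, which $T$ samples barely visit. With $K$ arbitrary reward distributions, a learner can need $K$ times the budget of an oracle (Nishihara et al., 2016). A Gaussian model avoids this problem because two moments determine the tail. However, an unobserved factor such as a batch of raw material turns a Gaussian reward into a mixture, and two moments then no longer suffice.

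We ask whether risk-seeking optimization remains possible when the distribution of this factor is completely unknown. The reward at each input is then a Gaussian mixture with an arbitrary mixing distribution on a bounded parameter set. We consider the *hidden scale model*, where the environment changes both the mean and the noise level, and the *hidden mean model*, where it changes only the mean.

**Our Contributions** We prove matching upper and lower bounds in both models. The input set is $[0,1]^d$, the kernel is Matérn-$\nu$ or squared exponential (SE, written $\nu=\infty$), and the noise level lies in $[\underline\rho,\overline\rho]$. Put $\tau=d/(2\nu+d)$. Under the regularity assumptions of Sec. 2, the results are as follows.

| The hidden environment changes | Minimax extreme regret |
|---|---|
| the mean only, for any $\overline\rho/\underline\rho$ | $T^{-(1-\tau)/2+o(1)}$ |
| the mean and noise level, $1<\overline\rho/\underline\rho<\sqrt2$ | $T^{-\kappa+o(1)}$, with $\kappa>0$ given by Eq. (1) |
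| the mean and noise level, $\overline\rho/\underline\rho\ge\sqrt2$ | $T^{o(1)}$: no polynomial rate |

Arbitrary bounded hidden variation in the mean therefore costs nothing in the exponent, while hidden variation in the noise level is expensive. For the SE kernel, a variation of one percent lowers the exponent from $1/2$ to about $0.19$.

The upper bounds rest on a statistic that replaces the indicator of a rare event. It has almost the same mean as the indicator and a polynomially smaller variance, simultaneously for all the mixtures in question (Lemma 2.1). The same analysis gives the exact exponent for extreme bandits with finitely many mixture arms, and for estimating an expected maximum from i.i.d. mixture data (Corollary 4.2).

**Related Works** The closest work is Iwazaki et al. (2024). Their heteroscedastic model corresponds to the case where nothing depends on $w$. For the SE kernel, their bound there is $T^{-1/3}$ up to logarithms. The exponent $(1-\tau)/2$ is known to be optimal for risk-neutral simple regret (Scarlett et al., 2017; Vakili et al., 2021). Mixture surrogates for general rewards (Zhang et al., 2026) and risk-sensitive kernel bandits (Dey et al., 2026) have also been studied, though to our knowledge not under extreme regret.

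Finite-armed extreme bandits have been analyzed for Gumbel rewards (Cicirello and Smith, 2005) and for approximately Pareto rewards (Carpentier and Valko, 2014; Achab et al., 2017). Bhatt et al. (2021) and Baudry et al. (2022) weaken the tail assumptions and give guarantees for instances with an asymptotically dominating arm. Our bounds are uniform over a nonparametric class and require no dominating input. We know of no earlier polynomial minimax rate for the extreme regret of nonparametric Gaussian mixtures.

Several of our tools have precedents.

- A variance ratio of two also separates regimes in sparse mixture detection (Cai et al., 2011; Cai and Wu, 2014).
- The duality between linear estimators and two-point lower bounds is developed by Donoho and Liu (1991) and by Polyanskiy and Wu (2019), who combine it with complex analysis. Brown and Grabovsky (2024) find an exact exponent for a different, deterministic problem of extrapolating Laplace transforms.
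- Critical values of Green functions classically govern the approximation of piecewise constant functions (Walsh, 1935; Eremenko and Yuditskii, 2011). Lemma A.4 adapts the interpolation argument of that theory.
- Our algorithm combines optimism with layered data sets (Auer, 2002), local polynomial approximation (Liu et al., 2021), repeated queries (Makarova et al., 2021), and the median of means (see Lugosi and Mendelson, 2019).

## 2 HIDDEN SCALE MODEL SETTING

**Problem Setup** Let $\mathcal X=[0,1]^d$. An instance consists of a probability space $(\mathcal W,p)$ and measurable functions $f,\rho:\mathcal X\times\mathcal W\to\mathbb R$, all unknown to the learner. At step $t$, the learner chooses $x_t$ and receives
$$y_t=f(x_t,w_t)+\rho(x_t,w_t)Z_t .$$
Here $w_t\sim p$ and $Z_t\sim\mathcal N(0,1)$ are independent of each other, of $x_t$, and of the past. Only $y_t$ is observed.

**Regularity Assumptions** Let $k$ be a Matérn-$\nu$ or SE kernel with a fixed lengthscale and $k(x,x)=1$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $1+k$ on $\mathcal X$. It contains the constants and the RKHS of $k$. For known constants $0<\underline\rho\le\overline\rho<B$, we assume that for all $x$ and $w$,
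$$\|f(\cdot,w)\|_{\mathcal H}\le B,\qquad \|\rho(\cdot,w)\|_{\mathcal H}\le B,\qquad \underline\rho\le\rho(x,w)\le\overline\rho .$$
In particular, $|f|\le2B$. No regularity in $w$ is assumed.

**Learner's Goal and Regret** The budget $T$ is known. Let $Y_1(x),\dots,Y_T(x)$ be independent rewards at $x$. The extreme regret is
$$\Delta(T)=\sup_{x\in\mathcal X}\mathbb E\Big[\max_{t\le T}Y_t(x)\Big]-\mathbb E\Big[\max_{t\le T}y_t\Big].$$
Let $\Delta^*_{\rm scale}(T)$ be the infimum, over possibly randomized policies, of the supremum of $\Delta(T)$ over instances.

**Failures of Existing Methods** The index used for Gaussian rewards is the mean plus $\theta_T$ times the standard deviation, where $\theta_T=\mathbb E\max_{t\le T}Z_t$. Take $\rho\equiv1$. Let $f=\pm1$ with equal probability at one input, and $f\equiv2$ at another. For large $T$ the index prefers the first input, although its expected maximum is smaller by at least one.

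Counting exceedances needs no model. However, a level of tail probability $1/T$ is exceeded about once in $T$ samples, so the relative error of the count does not vanish.

**The Exponent** In the rest of this section, assume $1<\overline\rho/\underline\rho<\sqrt2$ and put
$$a=\underline\rho^2/\overline\rho^2-\tfrac12\in(0,\tfrac12).$$
The elliptic integrals of modulus $2a$ and Jacobi's zeta function are
$$\mathsf F(\vartheta)=\int_0^\vartheta\frac{dt}{\sqrt{1-4a^2\sin^2t}},\qquad \mathsf E(\vartheta)=\int_0^\vartheta\sqrt{1-4a^2\sin^2t}\,dt,\qquad \mathsf Z(\vartheta)=\mathsf E(\vartheta)-\frac{\mathsf E(\pi/2)}{\mathsf F(\pi/2)}\mathsf F(\vartheta).$$
For $\tau\in[0,1)$, define
$$\kappa=\kappa(a,\tau)=\frac12\max\big\{\mathsf Z(\vartheta):\ 0\le\vartheta\le\pi/2,\ \ \mathsf F(\vartheta)\ge\tau\,\mathsf F(\pi/2)\big\}.\tag{1}$$
We also write $\bar\beta=\kappa/(1-\tau)$ and $\kappa_\beta=\kappa+\tau\beta$. Lemma A.3 shows that $0<\kappa\le\bar\beta<a$. For $\beta\in[0,\bar\beta]$ we have $\beta\le\kappa_\beta\le\bar\beta$.

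**Estimation of the Tail** In all algorithms, lemmas and proofs, we divide the rewards, $B$ and $\overline\rho$ by $\underline\rho$, so that $\underline\rho=1$. Put
$$L=\ln T,\qquad y_-=\sqrt{2L}-2B-1,\qquad y_+=2B+2\overline\rho\sqrt L,\qquad\mathcal Y=[y_-,y_+].$$
Only levels in $\mathcal Y$ matter for the regret (Lemma A.1). Write $S_x(y)=\mathbb P(Y_1(x)>y)$ and $S_{u,\sigma}(y)=\mathbb P(u+\sigma Z>y)$.

**Lemma 2.1.** *Fix $\tau\in[0,1)$, $\beta\in[0,\bar\beta]$, $\eta>0$ and $N\in\mathbb N$. For all large $T$ and all $y\in\mathcal Y$, there is a bounded function $g_{\beta,y}$ such that, whenever $|u|\le2B$ and $1\le\sigma\le\overline\rho$,*
$$\mathbb E\,g_{\beta,y}(u+\sigma Z)^2\le T^{-2\kappa_\beta+\eta}\,S_{u,\sigma}(y),$$
$$\big|\partial^\alpha\big[\mathbb E\,g_{\beta,y}(u+\sigma Z)-S_{u,\sigma}(y)\big]\big|\le T^{\beta-\kappa_\beta+\eta}\,S_{u,\sigma}(y).$$
*Here $\partial^\alpha$ is any partial derivative in $(u,\sigma)$ of order $0\le|\alpha|\le N$.*

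Both inequalities can be integrated against any mixing distribution. With $\beta=0$, the average of $T$ samples of $g_{0,y}$ estimates a probability of order $1/T$ with relative error about $T^{-\kappa}$. A larger $\beta$ lowers the variance and raises the bias.

**Proposed Algorithm** Algorithm 1 takes a non-integer $s\in(0,\nu)$ and $\eta\in(0,1)$. Within the algorithm and its analysis, $\tau$ and $\kappa$ are computed with $s$ in place of $\nu$.

*Scales.* Let $J=\lceil1/\eta\rceil$, $\beta_j=j\bar\beta/J$ and $h_j=1/\lceil T^{2\tau\beta_j/d}\rceil$. Decompose $g_{0,y}=\sum_{j=1}^Jg^{(j)}_y$, where
$$g^{(j)}_y=g_{\beta_{j-1},y}-g_{\beta_j,y}\quad(j<J),\qquad g^{(J)}_y=g_{\beta_{J-1},y}.$$
We estimate the mean of the $j$th piece on a partition of $\mathcal X$ into cubes of side $h_j$, called cells. Early pieces have small means and tolerate large cells. Later pieces have small variances and need few samples per cell.

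*Batches.* Let $m=\lceil40L\rceil$ and $N_l=2^lh_J^{-d}$ for $l\ge0$. An $(l,j)$-batch at $x'$ consists of $m$ groups of $\lceil N_lh_j^d\rceil$ queries at $x'$. It returns $\hat g^{(l,j)}_y(x')$, the median of the $m$ group averages of $g^{(j)}_y$.

*Coverage.* Let $\mathbf v(x)$ be the vector of all monomials in $x$ of degree at most $\lfloor s\rfloor$. Let $\mathcal D_{l,j}(x)$ list the points in the $h_j$-cell of $x$ at which an $(l,j)$-batch has been completed. Put
$$\Sigma_{l,j}(x)=T^{-2}I+\sum_{x'\in\mathcal D_{l,j}(x)}\mathbf v(x')\mathbf v(x')^\top .$$
Call $x$ *$(l,j)$-covered* if $\mathbf v(x)^\top\Sigma_{l,j}(x)^{-1}\mathbf v(x)\le1$. Let $l(x)$ be the largest $l$ such that $x$ is $(l',j)$-covered for all $l'\le l$ and all $j$.

*Estimates.* With $l=l(x)$, define $\hat S_x(y)$ by clipping
$$\sum_{j=1}^J\ \sum_{x'\in\mathcal D_{l,j}(x)}\mathbf v(x)^\top\Sigma_{l,j}(x)^{-1}\mathbf v(x')\ \hat g^{(l,j)}_y(x')$$
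to $[0,1]$. Suppose that $n$ steps remain and that $M$ is the best reward so far, clipped to $\mathcal Y$. If all remaining steps are spent at $x$, the expected shortfall of the clipped maximum from $y_+$ is
$$V_n(M,x)=\int_M^{y_+}(1-S_x(y))^n\,dy .$$
Define $\hat V_n$ by replacing $S_x$ with $\hat S_x$, and set
$$\epsilon=T^{-\kappa+2\eta},\qquad r_n(x)=5|\mathcal Y|\,\epsilon\Big(1+\sqrt{n/N_{l(x)}}\Big).$$

**Algorithm 1** The tail-extrapolation algorithm for the hidden scale model setting.

**Input:** Parameters $s$ and $\eta$, and a set $\mathcal X'\subset\mathcal X$ (by default $\mathcal X$).

1. Choose a finite $T^{-2/\min\{s,1\}}$-net $\hat{\mathcal X}\subset\mathcal X'$.
2. While some $x\in\hat{\mathcal X}$ is not $(0,j)$-covered for some $j$, run a $(0,j)$-batch at $x$.
3. Choose $x\in\arg\min_{x\in\hat{\mathcal X}}\{\hat V_n(M,x)-r_n(x)\}$ for the current $n$ and $M$.
4. Choose $j$ such that $x$ is not $(l(x)+1,j)$-covered, and run an $(l(x)+1,j)$-batch at $x$.
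5. Repeat steps 3 and 4, stopping as soon as $T$ queries have been made.

**Theoretical Analysis** The proofs for this section are in Appendix A.

**Theorem 2.1.** *Assume $1<\overline\rho/\underline\rho<\sqrt2$, and let $\kappa=\kappa(a,d/(2\nu+d))$. For every $\varepsilon>0$ there are $s$, $\eta$ and $T_0$ such that Algorithm 1 satisfies*
$$\Delta(T)\le T^{-\kappa+\varepsilon}$$
*on every instance for all $T\ge T_0$. The bound holds with the same $T_0$ if the learner and the comparator are restricted to a nonempty set $\mathcal X'\subset\mathcal X$. In that case $\underline\rho\le\rho\le\overline\rho$ is needed only on $\mathcal X'$.*

**Proof Sketch** Lemma 2.1 and local polynomial approximation give
$$|\hat S_x-S_x|\le\epsilon\Big(S_x+\sqrt{S_x/N_{l(x)}}\Big),$$
so $r_n$ is a valid confidence width. By the AM–GM inequality, a batch of length $b$ incurs only the fraction $b/n$ of the suboptimality of its input. Summing these weighted widths gives $\epsilon$ times a power of $L$.

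**Discussions** For the SE kernel, $\kappa$ is approximately $0.19$, $0.061$ and $0.020$ at $\overline\rho/\underline\rho=1.01$, $1.1$ and $1.2$. The constraint in Eq. (1) is inactive for small $\tau$. Hence, at a fixed ratio, all sufficiently smooth Matérn kernels have exactly the SE exponent.

The following intuition explains the threshold. A component $\mathcal N(0,\sigma^2)$ of weight about $T^{1/\sigma^2-1}$ competes with a standard normal bulk for the maximum. Its $\chi^2$-divergence from the bulk is finite exactly when $\sigma^2<2$. Below this value, typical samples carry evidence about the component. Above it, the evidence comes mainly from the few extreme samples.

## 3 HIDDEN MEAN MODEL SETTING

**Problem Setup** We keep the setup and regularity assumptions of Sec. 2 and require that $\rho(x,w)=\rho(x)$. The function $\rho$ is still unknown, and the ratio $\overline\rho/\underline\rho$ is now arbitrary. Let $\Delta^*_{\rm mean}(T)$ be the minimax extreme regret over these instances.

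**Proposed Algorithm** A short pilot phase discards inputs whose noise level is not close to the largest one. The remaining noise levels lie in a narrow interval, where Algorithm 1 applies. The sample variance would confound $\rho(x)^2$ with the variance of $f(x,w)$, so we use an exponential moment instead.

**Algorithm 2** The tail-extrapolation algorithm for the hidden mean model setting.

**Input:** $\gamma\in(0,1/18)$ and the parameters $s,\eta$ of Algorithm 1.

1. Fix $\lambda>0$ with $(4B\lambda+2)/\lambda^2\le\gamma$. Fix a finite grid such that every admissible $\rho^2$ changes by at most $\gamma$ between an input and its nearest grid point.
2. At each grid point, take $m$ groups of $\lceil16e^{\lambda^2\overline\rho^2+8B\lambda}\rceil$ rewards. Let $\hat v$ be $2\lambda^{-2}$ times the logarithm of the median of the group averages of $e^{\lambda y}$.
3. Extend $\hat v$ to $\mathcal X$ by nearest neighbors. Put $v=\max\hat v$ and $\rho'=\sqrt{\max\{v-7\gamma,1/2\}}$.
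4. Spend the remaining budget on Algorithm 1, with $\mathcal X'=\{x:\hat v(x)\ge v-5\gamma\}$ and noise interval $[\rho',\sqrt{1+18\gamma}\,\rho']$.

**Theoretical Analysis** The following theorem is proved in Appendix B.

**Theorem 3.1.** *Consider the hidden mean model with any $0<\underline\rho\le\overline\rho$, and let $\tau=d/(2\nu+d)$. For every $\varepsilon>0$, Algorithm 2 can be tuned so that, for all large $T$ and every instance,*
$$\Delta(T)\le T^{-(1-\tau)/2+\varepsilon}.$$

## 4 LOWER BOUNDS

The exponents in Theorems 2.1 and 3.1 cannot be improved. The proofs are in Appendix C.

**Theorem 4.1.** *Fix $d$, the kernel, and $0<\underline\rho\le\overline\rho<B$. Let $\tau=d/(2\nu+d)$. As $T\to\infty$,*
$$\Delta^*_{\rm mean}(T)=T^{-(1-\tau)/2+o(1)},\qquad \Delta^*_{\rm scale}(T)=\begin{cases}T^{-\kappa(a,\tau)+o(1)},&1<\overline\rho/\underline\rho<\sqrt2,\\ T^{o(1)},&\overline\rho/\underline\rho\ge\sqrt2.\end{cases}$$

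The last case excludes every polynomial rate. It does not exclude slower convergence to zero.

**Proof Sketch** A linear estimator that is too accurate would yield an analytic function that is nearly zero on the imaginary axis and close to a given positive function on most of $[a,1/2]$. The maximum principle rules this out. By duality, there are two nearly indistinguishable mixtures with different expected maxima. We realize them by smooth functions $\rho(\cdot,w)$.

An adaptive learner can outperform every fixed input, so indistinguishability alone does not imply regret. We therefore also show that the learner's gain is of second order in the perturbation, while the comparator's gain is of first order.

**Corollary 4.2.** *Assume $1<\overline\rho/\underline\rho<\sqrt2$. Let $\mathcal P$ be the set of all mixtures of $\mathcal N(u,\sigma^2)$ with $|u|\le B$ and $\underline\rho\le\sigma\le\overline\rho$. Both of the following equal $T^{-\kappa(a,0)+o(1)}$:*

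1. *the minimax extreme regret for a fixed number $K\ge2$ of arms with laws in $\mathcal P$;*
2. *the minimax expected absolute error in estimating $\mathbb E\max_{t\le T}Y_t$ from i.i.d. samples $Y_1,\dots,Y_T$ of a law in $\mathcal P$.*

## 5 CONCLUSIONS

We determined the minimax exponents of risk-seeking BO for Matérn and SE kernels when rewards are Gaussian conditionally on an arbitrary hidden environment. Hidden variation in the mean preserves the risk-neutral exponent. Hidden variation in the noise level gives the exponent in Eq. (1), which vanishes at the ratio $\sqrt2$.

The results are asymptotic, and the suppressed factors can be large. We make no claim about performance at practical budgets. The subpolynomial factors, and noise that is not conditionally Gaussian, remain open.

## A PROOFS OF SECTION 2

Throughout the appendices, $T$ is large. Constants may depend on fixed parameters such as $d,k,B,\overline\rho,s,\eta$, but not on $T$, the instance or the policy. We write $\varphi_{u,\sigma}$ for the density of $\mathcal N(u,\sigma^2)$, $\varphi=\varphi_{0,1}$, and $M_t=\max_{i\le t}y_i$.

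We use the standard Fourier description of the two RKHSs on $\mathbb R^d$ (Wendland, 2005, Chapter 10). The Matérn RKHS is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm. The SE RKHS embeds continuously in every Sobolev space and contains every square-integrable function with compactly supported Fourier transform. Consequently, $\mathcal H$ embeds continuously in the Hölder space $C^s(\mathcal X)$ for every non-integer $s<\nu$.

**Lemma A.1.** *For every policy, $\mathbb EM_T=y_+-\int_{\mathcal Y}\mathbb P(M_T\le y)\,dy+O(1/T)$.*

*Proof.* Without the error term, the right side is the mean of $M_T$ clipped to $\mathcal Y$. For the upper tail,
$$\mathbb E(M_T-y_+)_+\le T\overline\rho\,\mathbb E(Z-2\sqrt L)_+\le\overline\rho/T.$$
If $M_T<y_-$, then every $Z_t$ is below $\sqrt{2L}-1$. This has probability at most $\exp(-ce^{\sqrt{2L}}/\sqrt L)\le T^{-3}$. Since $M_T\ge y_1$, Cauchy–Schwarz gives $\mathbb E(y_--M_T)_+=O(1/T)$. □

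### A.1 The Potential behind the Exponent

For $b>a$ and $c\in[0,a^2]$, define a positive measure on $(a,b)$ and a function on $\{\Re\theta\ge0\}$ by
$$\mu_{b,c}(dt)=\frac{(t^2-c)\,dt}{\pi\sqrt{(t^2-a^2)(b^2-t^2)}},\qquad U_{b,c}(\theta)=\Re\theta+\int\ln\Big|\frac{\theta-t}{\theta+t}\Big|\,\mu_{b,c}(dt).$$

**Lemma A.2.** *The function $U=U_{b,c}$ is continuous, harmonic off $[a,b]$, zero on the imaginary axis, and constant on $[a,b]$. Also $U(\theta)-\Re\theta\to0$ as $|\theta|\to\infty$. For $\Re\theta>0$ we have $U(\Re\theta)\le U(\theta)<\Re\theta$. Finally,*
$$U(\theta)=\int_0^\theta\frac{c-t^2}{\sqrt{(a^2-t^2)(b^2-t^2)}}\,dt\qquad(0\le\theta\le a).\tag{A.1}$$

*Proof.* The density of $\mu_{b,c}$ belongs to $L^{3/2}$, so its logarithmic potential is continuous. The values on the imaginary axis, the limit and the two inequalities follow from
$$\Big|\frac{\theta-t}{\theta+t}\Big|^2=1-\frac{4t\,\Re\theta}{|\theta+t|^2}.$$
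Off $[a,b]$, the function $U$ is locally the real part of an analytic function with derivative
$$1+\int\frac{2t}{\theta^2-t^2}\,\mu_{b,c}(dt)=\frac{\theta^2-c}{\sqrt{(\theta^2-a^2)(\theta^2-b^2)}}.$$
This identity follows by substituting $t^2$ as the variable and using the Stieltjes transform of the arcsine law. The square root is the branch asymptotic to $\theta^2$. It is negative on $(0,a)$, which gives (A.1). Its boundary values on $(a,b)$ are purely imaginary, so $U$ is constant there. □

**Lemma A.3.** *We have $0<\kappa\le\bar\beta<a$. There are $\theta_*\in(0,a)$ and functions $U_\beta=U_{1/2,c(\beta)}$, for $0\le\beta\le\bar\beta$, such that*
$$U_\beta=\beta\ \text{ on }[a,1/2],\qquad U_\beta(\theta_*)\ge\kappa_\beta .$$
*Moreover, $\max_{[0,a]}U_{\beta_*}=\kappa_{\beta_*}$ for some $\beta_*\in[0,\bar\beta]$, and $\beta_*=0$ if $\tau=0$.*

*Proof.* Put $W(t)=\sqrt{(a^2-t^2)(1/4-t^2)}$ and
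$$I=\int_0^a\frac{dt}W,\qquad H(\theta)=\frac1I\int_0^\theta\frac{dt}W,\qquad c_0=\frac1I\int_0^a\frac{t^2\,dt}W\in(0,a^2).$$
For $0\le\beta\le\beta_{\max}:=(a^2-c_0)I$, let $c(\beta)=c_0+\beta/I$. By (A.1), $U_\beta=U_0+\beta H$ on $[0,a]$ and $U_\beta(a)=\beta$. On $[0,a]$, the function $U_\beta$ increases up to $\sqrt{c(\beta)}$ and then decreases.

The substitution $\theta=a\sin\vartheta$ gives $H=\mathsf F(\vartheta)/\mathsf F(\pi/2)$ and $U_0=\frac12\mathsf E(\vartheta)-(\frac12-2c_0)\mathsf F(\vartheta)$. Since $U_0(a)=0$, we get $U_0=\mathsf Z(\vartheta)/2$. Therefore
$$\kappa=U_0(\theta_*)>0,\qquad\text{where }\theta_*=\max\{\sqrt{c_0},H^{-1}(\tau)\}.$$
As $H(\theta_*)\ge\tau$, we have $U_\beta(\theta_*)\ge\kappa+\tau\beta$.

The function $U_{\beta_{\max}}$ increases on all of $[0,a]$, so $\beta_{\max}\ge\kappa+\tau\beta_{\max}$. Thus $\bar\beta\le\beta_{\max}=U_{\beta_{\max}}(a)<a$.

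Finally, choose $\beta_*$ with $c(\beta_*)=\theta_*^2$. Either $\beta_*=0$ or $H(\theta_*)=\tau$, and the first alternative holds when $\tau=0$. In both cases $\max_{[0,a]}U_{\beta_*}=\kappa+\tau\beta_*$. This maximum is at least $U_{\beta_*}(a)=\beta_*$, so $\beta_*\le\bar\beta$. □

### A.2 Proof of Lemma 2.1

**Lemma A.4.** *Fix $\beta\in[0,\bar\beta]$ and $\eta>0$. There is $\delta\in(0,\eta]$ such that, for all large $\ell$, some real function $c_\ell$ on $[0,\ell]$ satisfies $|c_\ell|\le e^{-(\kappa_\beta-\eta)\ell}$ and*
$$\Big|\int_0^\ell c_\ell(r)e^{\theta(\ell-r)}dr-1\Big|\le e^{(\beta-\kappa_\beta+\eta)\ell}$$
*for all complex $\theta$ within distance $\delta$ of $[a,1/2]$.*

*Proof.* Let $\mu=\mu_{1/2,c(\beta)}$, with total mass $|\mu|$, and let $n=\lceil\ell|\mu|\rceil$. Let $t_1<\dots<t_n$ be the $j/(n+1)$-quantiles of $\mu/|\mu|$. Define
$$\Omega(\theta)=\frac{e^{\ell\theta}}{\theta+1}\prod_{j=1}^n\frac{\theta-t_j}{\theta+t_j},\qquad R(\theta)=\sum_{j=1}^n\frac{\Omega(\theta)}{\Omega'(t_j)(\theta-t_j)}.$$
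The measures $\ell^{-1}\sum_j\delta_{t_j}$ converge weakly to $\mu$. Hence $\ell^{-1}\ln|\Omega|\to U_\beta$ locally uniformly in the open right half-plane minus $[a,1/2]$.

Let $\Gamma$ be the boundary of $\{\Re z\ge\theta_*,\ |z|\le R_0\}$. For a large fixed $R_0$, Lemmas A.2 and A.3 give $U_\beta\ge\kappa_\beta$ on $\Gamma$. So $|\Omega|\ge e^{(\kappa_\beta-\eta/3)\ell}$ on $\Gamma$.

Choose $\delta\le\eta$ so that the closed $\delta$-neighborhood of $[a,1/2]$ lies inside $\Gamma$ and $U_\beta\le\beta+\eta/4$ on its boundary. By the maximum modulus principle, $|\Omega|\le e^{(\beta+\eta/3)\ell}$ on this neighborhood.

The residue theorem gives
$$R(\theta)-\mathbb 1\{\theta\text{ inside }\Gamma\}=\frac1{2\pi i}\oint_\Gamma\frac{\Omega(\theta)\,dz}{\Omega(z)(\theta-z)}.$$
Thus $|R-1|\le Ce^{(\beta-\kappa_\beta+2\eta/3)\ell}$ on the neighborhood. For real $t$ we have $|\Omega(it)|=1/|1+it|$, so
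$$|R(it)|\le Ce^{-(\kappa_\beta-\eta/3)\ell}/(1+t^2).$$

The function $e^{-\ell\theta}R(\theta)$ is real and rational, vanishes at infinity, and has only simple negative poles. It is therefore the Laplace transform of a real combination $c_\ell$ of decaying exponentials. Fourier inversion gives $\sup_{r\ge0}|c_\ell(r)|\le Ce^{-(\kappa_\beta-\eta/3)\ell}$. Removing the range $r>\ell$ from $R(\theta)=\int_0^\infty c_\ell(r)e^{\theta(\ell-r)}dr$ changes it by at most $\sup|c_\ell|/\Re\theta$. Both claims follow for large $\ell$. □

*Proof of Lemma 2.1.* Take $\eta$ small. The explicit function $c_\ell(r)$ above is jointly measurable. For $z\ge y_-$, put $\ell=z^2/2$ and
$$G_z(v)=\tfrac12\,\mathrm{sgn}(v)\,(v+z)\,c_\ell(v^2/2)\,e^{(v^2-z^2)/4}\,\mathbb 1\{|v|\le z\},\qquad g_{\beta,y}=\int_y^\infty G_z\,dz .$$
Since $|G_z|\le ze^{-(\kappa_\beta-\eta)\ell}$, the function $g_{\beta,y}$ is bounded. Fix $(u,\sigma)$ and let $\lambda=\sigma^{-2}\in[a+\frac12,1]$.

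*Second moment.* For $|v|\le z$, the inequality $\lambda\le1$ gives $e^{(v^2-z^2)/2}\varphi_{u,\sigma}(v)\le e^{-\lambda\ell+O(z)}$. Hence $\int G_z^2\varphi_{u,\sigma}\le e^{-(2\kappa_\beta-2\eta+\lambda)\ell+O(z)}$. By Minkowski's integral inequality,
$$\int g_{\beta,y}^2\,\varphi_{u,\sigma}\le\exp\{-(2\kappa_\beta-2\eta+\lambda)y^2/2+O(y)\}.\tag{A.2}$$

*Bias.* Let $(u',\sigma')$ range over a complex polydisc about $(u,\sigma)$. Its radius is a constant so small that $|\sigma'^{-2}-\lambda|\le\delta/2$. Put $\theta=\sigma'^{-2}-\frac12$ and $\zeta=u'/\sigma'^2$. Pairing $v$ with $-v$ and substituting $r=v^2/2$ gives
$$\int G_z\varphi_{u',\sigma'}=\varphi_{u',\sigma'}(0)\,e^{-\ell/2}\int_0^\ell c_\ell(r)e^{-\theta r}P(r)\,dr,$$
where
$$P(r)=\cosh(\zeta\sqrt{2r})+z\,\frac{\sinh(\zeta\sqrt{2r})}{\sqrt{2r}}=\sum_{j\ge0}p_jr^j,\qquad|p_j|\le(1+z|\zeta|)\frac{(2|\zeta|^2)^j}{(2j)!}.$$
Since $P(\ell)=e^{\zeta z}$, we also have $\varphi_{u',\sigma'}(z)=\varphi_{u',\sigma'}(0)e^{-\ell/2}e^{-\theta\ell}P(\ell)$. With $\mathcal E(\theta)=\int_0^\ell c_\ell(r)e^{-\theta r}dr-e^{-\theta\ell}$, it follows that
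$$\int G_z\varphi_{u',\sigma'}-\varphi_{u',\sigma'}(z)=\varphi_{u',\sigma'}(0)\,e^{-\ell/2}\sum_{j\ge0}(-1)^jp_j\,\mathcal E^{(j)}(\theta).$$
Lemma A.4 and Cauchy's estimate on a circle of radius $\delta/2$ give
$$|\mathcal E^{(j)}(\theta)|\le j!\,(2/\delta)^j\,e^{(\beta-\kappa_\beta+2\eta-\lambda+1/2)\ell}.$$
Using $j!/(2j)!\le1/j!$, we get $\sum_j|p_j|\,j!\,(2/\delta)^j\le(1+z|\zeta|)e^{4|\zeta|^2/\delta}=O(z)$. Integrating over $z\ge y$ yields
$$\Big|\int g_{\beta,y}\varphi_{u',\sigma'}-\int_y^\infty\varphi_{u',\sigma'}\Big|\le C\exp\{(\beta-\kappa_\beta+2\eta-\lambda)y^2/2\}.\tag{A.3}$$
The difference on the left is holomorphic in $(u',\sigma')$. By Cauchy's estimate, its derivatives of order at most $N$ at $(u,\sigma)$ satisfy the same bound with a larger constant.

On $\mathcal Y$ we have $S_{u,\sigma}(y)=e^{-\lambda y^2/2+O(y)}$ and $L-O(\sqrt L)\le y^2/2\le O(L)$. Since $\beta\le\kappa_\beta$, Eqs. (A.2) and (A.3) prove the lemma with a fixed multiple of $\eta$ in place of $\eta$. As $\eta$ is arbitrary, the proof is complete. □

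### A.3 Proof of Theorem 2.1

**Lemma A.5.** *Every list $\mathcal D_{l,j}(x)$ has $O(L)$ entries. For each $l$, all $(l,j)$-batches together use $O(L^2N_l)$ queries.*

*Proof.* A point is added only if it is not covered, and adding it more than doubles $\det\Sigma_{l,j}$. Let $D$ be the dimension of $\mathbf v$. A list of length $n$ therefore satisfies $2^nT^{-2D}\le(1+Dn)^D$, so $n=O(L)$. At scale $j$ there are $h_j^{-d}$ cells, and each batch uses at most $2mN_lh_j^d$ queries. □

**Lemma A.6.** *Let $S,\hat S\in[0,1]$ and $n\in\mathbb N$ satisfy $n|\hat S-S|\le\delta(nS+\sqrt{nS})$. Then $|(1-\hat S)^n-(1-S)^n|\le4\delta$.*

*Proof.* We may assume $\delta\le1/4$. If $nS\le1$, the difference is at most $n|\hat S-S|\le2\delta$. Otherwise $n\ge2$ and $|\hat S-S|\le2\delta S\le S/2$. The difference is then at most $2\delta nS(1-S/2)^{n-1}\le2\delta nSe^{-nS/4}\le4\delta$. □

**Lemma A.7.** *With probability at least $1-1/T$, every execution of step 3 has $|\hat V_n(M,x)-V_n(M,x)|\le r_n(x)$ for all $x\in\hat{\mathcal X}$.*

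*Proof.* We have $h_j^d\asymp T^{-2\tau\beta_j}$ and $h_j^s\asymp T^{-(1-\tau)\beta_j}$. Fix $y\in\mathcal Y$. Put $\Psi_j(u,\sigma)=\mathbb E\,g^{(j)}_y(u+\sigma Z)$ and $\bar g_j(x)=\mathbb E\,g^{(j)}_y(Y_1(x))$. Lemma 2.1 gives
$$|\partial^\alpha\Psi_j|\le CT^{-\kappa+\eta}h_j^{-s}S_{u,\sigma}(y)\qquad(|\alpha|\le\lfloor s\rfloor+1),\tag{A.4}$$
$$\mathbb E\,g^{(j)}_y(Y_1(x))^2\le CT^{-2\kappa+2\eta}h_j^d\,S_x(y).\tag{A.5}$$
For $j=J$, Eq. (A.4) uses $T^{-\kappa}h_J^{-s}\asymp1$ and $|\partial^\alpha S_{u,\sigma}|\le CL^{|\alpha|}S_{u,\sigma}$. Eq. (A.5) uses $2\tau\bar\beta/J\le\eta$.

*Polynomial approximation.* Let $x,x'\in\hat{\mathcal X}$ share an $h_j$-cell. For each $w$, the pairs $(f,\rho)(x,w)$ and $(f,\rho)(x',w)$ are $O(h_j^{\min\{s,1\}})$ apart. This distance is polynomially small in $T$, while $\ln S_{u,\sigma}(y)$ is $O(L)$-Lipschitz in $(u,\sigma)$. Hence $S_{u,\sigma}(y)$ varies by at most a factor of two on the segment between the pairs. In particular, $S_{x'}(y)\le2S_x(y)$.

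Expand $\Psi_j$ to degree $\lfloor s\rfloor$ about $(f,\rho)(x,w)$. Substitute the degree-$\lfloor s\rfloor$ Taylor polynomials of $f(\cdot,w)$ and $\rho(\cdot,w)$ at $x$, and drop the monomials in $x'-x$ of higher degree. Each of these three operations costs $O(h_j^s)$ times the bound in (A.4). Integrating over $w$ gives a vector $\mathbf c$, independent of $x'$, with
$$|\bar g_j(x')-\mathbf c^\top\mathbf v(x')|\le CT^{-\kappa+\eta}S_x(y),\qquad\|\mathbf c\|\le CT^\eta S_x(y).\tag{A.6}$$

*Weights.* Let $l=l(x)$, $\Sigma=\Sigma_{l,j}(x)$, and $\omega_{x'}=\mathbf v(x)^\top\Sigma^{-1}\mathbf v(x')$ for $x'\in\mathcal D_{l,j}(x)$. By coverage,
$$\sum_{x'}\omega_{x'}^2+T^{-2}\|\Sigma^{-1}\mathbf v(x)\|^2=\mathbf v(x)^\top\Sigma^{-1}\mathbf v(x)\le1.$$
Thus $\sum|\omega_{x'}|=O(\sqrt L)$, and the vector $\mathbf v(x)-\sum\omega_{x'}\mathbf v(x')=T^{-2}\Sigma^{-1}\mathbf v(x)$ has norm at most $1/T$. Together with (A.6), this gives
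$$\Big|\bar g_j(x)-\sum_{x'}\omega_{x'}\bar g_j(x')\Big|\le C\sqrt L\,T^{-\kappa+\eta}S_x(y).\tag{A.7}$$

*Sampling error.* Given the history before a batch, its rewards are i.i.d. By Chebyshev's inequality, a group average misses its mean by more than two standard deviations with probability at most $1/4$. Hoeffding's inequality and (A.5) then show that a completed batch satisfies
$$|\hat g^{(l,j)}_y(x')-\bar g_j(x')|\le CT^{-\kappa+\eta}\sqrt{S_{x'}(y)/N_l}\tag{A.8}$$
except with probability $e^{-m/8}\le T^{-5}$.

Call $y$ bad if (A.8) fails for some completed batch. There are at most $T$ batches. By Fubini's theorem and Markov's inequality, with probability at least $1-1/T$ the bad levels have Lebesgue measure at most $|\mathcal Y|T^{-3}$.

*Conclusion.* Lemma 2.1 with $\beta=0$ gives $|\sum_j\bar g_j(x)-S_x(y)|\le T^{-\kappa+\eta}S_x(y)$. Combining this with (A.7) and (A.8), every level that is not bad satisfies
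$$|\hat S_x(y)-S_x(y)|\le\epsilon\Big(S_x(y)+\sqrt{S_x(y)/N_l}\Big).$$
Apply Lemma A.6 with $\delta=\epsilon(1+\sqrt{n/N_l})$ and integrate over $y$. The bad levels add at most $|\mathcal Y|T^{-3}\le|\mathcal Y|\epsilon$. □

*Proof of Theorem 2.1.* Couple the rewards at nearby inputs through the same $(w_t,Z_t)$. This shows that restricting the comparator to $\hat{\mathcal X}$ costs $O(1/T)$. Put $V_n(M)=\min_{x\in\hat{\mathcal X}}V_n(M,x)$ and $F_x=1-S_x$.

Suppose that a batch of length $b\le n$ is run at $x$ from the state $(n,M)$ and leads to the clipped maximum $M'$. Let $x^\circ$ attain $V_n(M)$. The weighted AM–GM inequality gives
$$\mathbb E[V_{n-b}(M')\mid\text{past}]\le\int_M^{y_+}F_x^bF_{x^\circ}^{n-b}\,dy\le V_n(M)+\frac bn\big(V_n(M,x)-V_n(M)\big).$$
Sum over the batches, starting from $(T,y_-)$ and using $V_0(M)=y_+-M$. By Lemma A.1,
$$\Delta(T)\le\mathbb E\sum_{t=1}^T\frac{\mathrm{gap}_t}{n_t}+O(1/T).\tag{A.9}$$
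Here $n_t\ge T-t+1$ and $\mathrm{gap}_t\in[0,|\mathcal Y|]$ are the values of $n$ and $V_n(M,x)-V_n(M)$ at the start of the batch containing step $t$. The sum never exceeds $|\mathcal Y|(1+L)$. So the failure event of Lemma A.7 contributes $O(L^2/T)$.

Step 2 uses $O(L^2N_0)=O(L^2T^\tau)$ queries, because $\bar\beta<1/2$. It contributes $O(L^3T^{\tau-1})\le\epsilon$, because $1-\tau>2\kappa$.

Afterwards, on the event of Lemma A.7, the choice in step 3 ensures $\mathrm{gap}_t\le2r_{n_t}(x_t)$. Let $l_t$ be the value of $l(x_t)$ when the batch was chosen. These steps contribute at most
$$10|\mathcal Y|\epsilon\sum_t\Big(\frac1{T-t+1}+\frac1{\sqrt{(T-t+1)N_{l_t}}}\Big).$$
By Lemma A.5, $O(L^2N_l)$ steps have $l_t=l$. Their second terms therefore sum to $O(L)$. Only levels $l\le\log_2T$ occur, since reaching level $l$ requires a completed batch of length at least $2^l$.

Hence $\Delta(T)=O(L^3\epsilon)\le T^{-\kappa+3\eta}$, with $\kappa$ computed from $s$. Eq. (1) is continuous in $\tau$, so taking $s$ close enough to $\nu$ and $\eta$ small proves the theorem. No constant depends on $\mathcal X'$, and the bounds on $\rho$ were used only on $\mathcal X'$. □

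## B PROOFS OF SECTION 3

**Lemma B.1.** *For each $\tau\in[0,1)$, $\kappa(a,\tau)\to(1-\tau)/2$ as $a\uparrow1/2$.*

*Proof.* Lemma A.3 gives $\kappa<(1-\tau)/2$. Fix $t\in(\tau,1)$ and choose $\vartheta$ with $\mathsf F(\vartheta)=t\,\mathsf F(\pi/2)$. As $a\uparrow1/2$, we have $\mathsf F(\pi/2)\to\infty$, which forces $\vartheta\to\pi/2$. Both $\mathsf E(\vartheta)$ and $\mathsf E(\pi/2)$ then tend to one, so $\mathsf Z(\vartheta)\to1-t$. Let $t\downarrow\tau$. □

*Proof of Theorem 3.1.* Since $\rho$ does not depend on $w$,
$$\big|\ln\mathbb Ee^{\lambda Y_1(x)}-\lambda^2\rho(x)^2/2\big|\le2B\lambda,\qquad\frac{\mathbb Ee^{2\lambda Y_1(x)}}{(\mathbb Ee^{\lambda Y_1(x)})^2}\le e^{\lambda^2\overline\rho^2+8B\lambda}.$$
The grid has constant size by the Hölder embedding. As in (A.8), with probability $1-O(T^{-5})$ every pilot median is within a factor of two of its target. On this event, $|\hat v-\rho^2|\le2\gamma$ on $\mathcal X$. The complementary event contributes $O(\sqrt L\,T^{-5})$ to the regret.

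On the good event, $v\ge1-2\gamma$, so $\rho'^2=v-7\gamma\ge1/2$. For $x\in\mathcal X'$,
$$\rho'^2\le\rho(x)^2\le v+2\gamma\le(1+18\gamma)\rho'^2 .$$
For $x\notin\mathcal X'$, we have $\rho(x)^2<v-3\gamma\le\max\rho^2-\gamma$. Moreover, $|\mathbb E\max_{t\le T}Y_t(x)-\rho(x)\theta_T|\le2B$ and $\theta_T\to\infty$. Hence $\mathcal X'$ contains an optimal input for all large $T$, uniformly over instances.

The pilot uses $n_0=O(L)$ queries. By exchangeability, removing $n_0$ of the comparator's $T$ samples lowers its expected maximum by at most $n_0/T$ times the expected sample range. This is $O(L^{3/2}/T)$.

After division by $\rho'$, all norms are at most $2B$. Theorem 2.1 therefore applies on $\mathcal X'$, with budget $T-n_0$ and $a=(1+18\gamma)^{-1}-1/2$. By Lemma B.1, its exponent is arbitrarily close to $(1-\tau)/2$ for small $\gamma$. □

## C PROOFS OF SECTION 4

In this appendix, $\tau=d/(2\nu+d)$.

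### C.1 From Indistinguishability to Regret

**Lemma C.1.** *Let $F_0$ be a distribution function, let $r:\mathcal Y\to\mathbb R$ be measurable, and let $\xi:\mathcal X\to[-1,1]$ attain both $1$ and $-1$. Let $0<\epsilon\le\delta\le1$. Suppose that two instances have reward distribution functions $F^\pm_x$ with*
$$T|r(y)|\le\epsilon,\qquad T\,|F_0(y)-F^\pm_x(y)\mp\xi(x)r(y)|\le\delta\epsilon\qquad(x\in\mathcal X,\ y\in\mathcal Y).$$
*Suppose also that the laws of a policy's history under the two instances are within total variation distance $\delta$. Then on one of the instances,*
$$\Delta(T)\ge\int_{\mathcal Y}TF_0^{T-1}r\,dy-5|\mathcal Y|\delta\epsilon-O(1/T).$$

*Proof.* Fix $y\in\mathcal Y$. Telescoping $F_0^{T-t}\,\mathbb P_\pm(M_t\le y)$ over $t$ gives
$$F_0^T-\mathbb P_\pm(M_T\le y)=\sum_{t=1}^TF_0^{T-t}\,\mathbb E_\pm\big[\mathbb 1\{M_{t-1}\le y\}(F_0-F^\pm_{x_t})\big].$$
The expectations of $\mathbb 1\{M_{t-1}\le y\}\xi(x_t)$ under the two instances differ by at most $2\delta$. So the right side, averaged over the two signs, is at most $2\delta\epsilon$.

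On instance $\pm$, take an input with $\xi(x)=\pm1$. Since $T|F_0-F_x^\pm|\le2\epsilon$, Taylor's theorem gives
$$F_0^T-(F^\pm_x)^T\ge TF_0^{T-1}r-\delta\epsilon-2\epsilon^2.$$
Subtract the two bounds, integrate over $\mathcal Y$, and apply Lemma A.1. □

We choose $\xi$ as follows.

*Matérn kernel.* Given $h$ with $1/h\in\mathbb N$, run the policy with reward law $F_0$ at every input. Some cell $Q=x_Q+[0,h]^d$ of the partition receives at most $Th^d$ queries in expectation. Put $\xi(x)=\xi_0((x-x_Q)/h)$, where $\xi_0$ is a fixed smooth function with range $[-1,1]$ and support in $(0,1)^d$. We will use the scaling bound
$$\|G(\cdot/h)\|_{H^{\nu+d/2}}\le h^{-\nu}\|G\|_{H^{\nu+d/2}}.\tag{C.1}$$

*SE kernel.* Take $h=1$ and $Q=\mathcal X$. Let $\xi$ be a nonzero real Schwartz function that is odd about the center of $\mathcal X$ and has compactly supported Fourier transform. Normalize it so that $\max_{\mathcal X}\xi=1$. Every positive integer power of $\xi$ belongs to $\mathcal H$.

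In either case, suppose that $\mathrm{KL}(F_0\|F^\pm_x)$ is at most $D_0$ on $Q$ and zero elsewhere. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sqrt{2Th^dD_0}.\tag{C.2}$$

### C.2 A Least Favorable Perturbation

Assume $1<\overline\rho<\sqrt2$, and let $\mathcal I=[a+\frac12,1]$. Define
$$\psi_\lambda(v)=\frac{T^{\lambda-1}}{\sqrt{2\pi}}e^{-\lambda v^2/2},\qquad\pi_0(\lambda)=T^{\lambda-1}\lambda^{-1/2}.$$
For real $\lambda$, the function $\psi_\lambda$ is $\pi_0(\lambda)$ times the density of $\mathcal N(0,1/\lambda)$. We have $\int_{\mathcal I}\pi_0\le\sqrt2/L$.

Let $p$ be the probability measure with density $\pi_0$ on $\mathcal I$ and its remaining mass at $1$. Let $p_0$ and $F_0$ be the density and distribution function of $w^{-1/2}Z$ for $w\sim p$. For a function $q$, write
$$\|q\|_*^2=\int|q|^2/\varphi,\qquad\Lambda[q]=\int_{\mathcal Y}TF_0(y)^{T-1}\int_y^\infty q(v)\,dv\,dy .$$
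For $v\ge y_-$ and $\Re\lambda\ge1/2$,
$$T|\psi_\lambda(v)|\le e^{(L-v^2/2)\Re\lambda}\le e^{(C\sqrt L-(v-y_-))\Re\lambda}.\tag{C.3}$$
Since $p_0\le\psi_1+\int_{\mathcal I}\psi_\lambda\,d\lambda$, it follows that $1-F_0(y_-)\le T^{-1+o(1)}$ and $1-F_0(\sqrt{2L})=o(1/T)$.

**Lemma C.2.** *Let $\beta=\beta_*$ and let $\eta>0$ be small. There is a smooth function $\upsilon$, supported in $[a+\frac12+\frac1L,\,1-\frac1L]$, with $|\upsilon^{(i)}|\le C_iL^{i+1}$ for all $i\ge0$, such that $q=\int_{\mathcal I}\upsilon(\lambda)\psi_\lambda\,d\lambda$ satisfies*
$$\int q=0,\qquad\|q\|_*\le T^{\beta-1/2+o(1)},\qquad\Lambda[q]\ge\tfrac12T^{\beta-\kappa_\beta-\eta},\qquad\sup_{y\in\mathcal Y}T\Big|\int_y^\infty q\Big|\le T^{\beta-\kappa_\beta+2\eta}.$$

*Proof.* Fix a smooth probability density $\chi$ supported in $[1,2]$. For $\Re\theta\ge0$, put
$$\tilde\psi_\theta=\int\chi(t)\,\psi_{1/2+\theta+t/L}\,dt,\qquad\Lambda(\theta)=\Lambda[\tilde\psi_\theta].$$
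A Gaussian integral gives $\|\psi_{1/2+\theta}\|_*=T^{\Re\theta-1/2}(2\Re\theta)^{-1/4}$ for $\Re\theta>0$. Together with (C.3), this yields
$$\|\tilde\psi_\theta\|_*\le e^2L^{1/4}T^{\Re\theta-1/2},\qquad|\Lambda(\theta)|\le e^{C\sqrt L(1+\Re\theta)}.\tag{C.4}$$
For real $\theta\in[0,1/2]$, the integrand of $\Lambda(\theta)$ is positive. Restricting it to $\sqrt{2L}\le y\le v\le\sqrt{2L}+1$ gives $\Lambda(\theta)\ge e^{-C\sqrt L}$. Thus $\Lambda(\theta)=T^{o(1)}$ uniformly on $[0,1/2]$.

By (A.1), we can fix $b\in(a,1/2)$ such that $\tilde U=U_{b,c(\beta)}$ is within $\eta/4$ of $U_\beta$ on $[0,a]$. By Lemmas A.2 and A.3,
$$\tilde U\ge\beta-\eta/4\ \text{ on }[a,b],\qquad\tilde U\le\kappa_\beta+\eta/4\ \text{ on }[0,a].$$
Fix also $b'\in(b,1/2)$.

*Step 1: a limit on linear estimators.* For real $g\in L^2(\varphi)$, the function $C_g(\theta)=\int g\tilde\psi_\theta$ is analytic on a neighborhood of $\{\Re\theta\ge0\}$. We claim that
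$$\sup_{[a,b']}|\Lambda-C_g|+T^{\beta-1/2}\|g\|_{L^2(\varphi)}\ge T^{\beta-\kappa_\beta-\eta}.\tag{C.5}$$
Let $\omega>0$ denote the left side. With $\iota=a/\lceil L\rceil$, consider
$$D(\theta)=C_g(\theta+\iota)\Lambda(\theta)-C_g(\theta)\Lambda(\theta+\iota).$$
Cauchy–Schwarz and (C.4) give $|D(\theta)|\le\omega T^{-\beta+o(1)}e^{L'\Re\theta}$ uniformly on the half-plane, where $L'=L+C\sqrt L$. Replacing $C_g$ by $C_g-\Lambda$ does not change $D$, so $|D|\le\omega T^{o(1)}$ on $[a,b]$.

The function $\ln|D|-L'\tilde U$ is subharmonic in the open right half-plane minus $[a,b]$. It is bounded above, because $\tilde U-\Re\theta$ is bounded. On the imaginary axis and on $[a,b]$, it is at most $\ln\omega-(\beta-\eta/4-o(1))L$. For subharmonic functions bounded above, the maximum principle allows the single boundary point $\infty$ to be ignored (Ransford, 1995, Sec. 3.6). The same bound therefore holds throughout the domain, and so
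$$|D|\le\omega T^{\kappa_\beta-\beta+\eta/2+o(1)}\quad\text{on }[0,a].$$

The ratio $C_g/\Lambda$ is at most $\omega T^{o(1)}$ in modulus at $0$, and within $\omega T^{o(1)}$ of one at $a$. Its increment from $\theta$ to $\theta+\iota$ is $D(\theta)/(\Lambda(\theta)\Lambda(\theta+\iota))$. Summing the $\lceil L\rceil$ increments gives $1\le\omega T^{\kappa_\beta-\beta+\eta/2+o(1)}$. This proves (C.5).

*Step 2: duality.* Equip $C[a,b']\times L^2(\varphi)$ with the norm $\|\cdot\|_\infty+T^{\beta-1/2}\|\cdot\|_{L^2(\varphi)}$. Eq. (C.5) bounds from below the distance from $(\Lambda,0)$ to the subspace $\{(C_g,g)\}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[a,b']$, of total variation at most one, such that
$$\int\Lambda\,d\mu\ge T^{\beta-\kappa_\beta-\eta},\qquad\Big|\int C_g\,d\mu\Big|\le T^{\beta-1/2}\|g\|_{L^2(\varphi)}\quad\text{for all }g.$$
Hence $q_1=\int\tilde\psi_\theta\,\mu(d\theta)$ satisfies $\Lambda[q_1]\ge T^{\beta-\kappa_\beta-\eta}$ and $|\int q_1|\le\|q_1\|_*\le T^{\beta-1/2}$.

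Let $\theta_1=1/2-3/L$, so that $\int\tilde\psi_{\theta_1}\ge e^{-2}$. Define
$$q=q_1-\frac{\int q_1}{\int\tilde\psi_{\theta_1}}\,\tilde\psi_{\theta_1}.$$
Then $\int q=0$. By (C.4), the correction changes $\|\cdot\|_*$ and $\Lambda[\cdot]$ by at most $T^{\beta-1/2+o(1)}$. Since $\kappa_\beta+\eta<1/2$ for small $\eta$, the bounds on $\|q\|_*$ and $\Lambda[q]$ follow.

The corresponding $\upsilon$ is an integral of the functions $L\chi(L(\lambda-\frac12-\theta))$ against a signed measure of total variation $O(1)$. This gives its support and derivative bounds.

*Step 3: the tail of $q$.* Apply Lemma 2.1 to each component $\mathcal N(0,1/\lambda)$, with $g=g_{\beta,y}$. We obtain
$$\Big|\int_y^\infty q\Big|\le\|g\|_{L^2(\varphi)}\|q\|_*+\|\upsilon\|_\infty T^{\beta-\kappa_\beta+\eta}(1-F_0(y)).$$
The same lemma gives $\|g\|_{L^2(\varphi)}\le T^{-\kappa_\beta+\eta/2-1/2+o(1)}$. Both terms are thus at most $T^{\beta-\kappa_\beta+\eta-1+o(1)}$. □

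### C.3 Proof of Theorem 4.1

The upper bounds are Theorems 2.1 and 3.1, together with the bound $\Delta(T)=O(\sqrt L)$ from Lemma A.1. For the lower bounds, fix a policy and a small $\eta>0$.

**Hidden mean model.** Put $A=T^{-\eta-(1-\tau)/2}$ and $h=1/\lceil T^{\tau/d}\rceil$. Take $\rho\equiv1$ and $f=\pm A\xi$. Then $\|f\|_{\mathcal H}=o(1)$, by (C.1) in the Matérn case.

Let $F_0$ be the standard normal distribution function and let $r=A\varphi$. On $\mathcal Y$, we have $T|r|\le AT^{o(1)}$ and $T|F_0-F^\pm_x\mp\xi(x)r|\le A^2T^{o(1)}$. By (C.2) with $D_0=A^2/2$, the total variation distance is $O(T^{-\eta})$.

Lemma C.1 therefore applies with $\epsilon=AT^{\eta/4}$ and $\delta=T^{-\eta/2}$. Its main term is $A\,(F_0(y_+)^T-F_0(y_-)^T)=A(1-o(1))$. Hence $\Delta(T)\ge A/2$ on one of the two instances.

**Hidden scale model, $1<\overline\rho<\sqrt2$.** Take $\beta,\upsilon,q$ from Lemma C.2, and $p,p_0,F_0$ as in Sec. C.2. Put
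$$A=T^{-4\eta-(1-\tau)\beta},\qquad h=1/\lceil T^{2\tau\beta/d}\rceil.$$
We realize the reward densities $p_0\pm A\xi(x)q$ with $f\equiv0$ and $w\sim p$, using the flow method of Moser (1965).

Let $\Theta(\lambda)=\pi_0(\lambda)^{-1}\int_{a+1/2}^\lambda\pi_0\upsilon$. Since $\int_{\mathcal I}\pi_0\upsilon=\int q=0$, the function $\Theta$ vanishes within $1/L$ of both ends of $\mathcal I$. As $\pi_0$ is increasing, $|\Theta|\le\|\upsilon\|_\infty$. The identity $\Theta'=\upsilon-(L-\frac1{2\lambda})\Theta$ then shows that each fixed derivative of $\Theta$ is bounded by $L^{O(1)}$.

For $|\alpha|\le A$ we have $1+\alpha\upsilon\ge1/2$. Define $\lambda(\alpha,w)\in\mathcal I$ by
$$\partial_\alpha\lambda=-\frac{\Theta(\lambda)}{1+\alpha\upsilon(\lambda)},\qquad\lambda(0,w)=w .$$
The quantity $\int_{a+1/2}^{\lambda(\alpha,w)}\pi_0(1+\alpha\upsilon)$ is constant in $\alpha$. So the flow carries the density $\pi_0$ to $\pi_0(1+\alpha\upsilon)$, and it fixes the atom at $1$. Consequently,
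$$\rho^\pm(x,w)=\lambda(\pm A\xi(x),w)^{-1/2}\in[1,\overline\rho]$$
produces the reward densities $p_0\pm A\xi(x)q$. Differentiating the flow equation shows that each fixed $\alpha$-derivative of $\lambda^{-1/2}$ is bounded by $L^{O(1)}$, uniformly in $w$.

For the Matérn kernel, (C.1) gives $\|\rho^\pm(\cdot,w)-w^{-1/2}\|_{\mathcal H}\le Ah^{-\nu}L^{O(1)}=o(1)$. Hence $\|\rho^\pm(\cdot,w)\|_{\mathcal H}\le\overline\rho+o(1)\le B$.

For the SE kernel, replace $\alpha\mapsto\lambda(\alpha,w)^{-1/2}$ by its Taylor polynomial at zero of degree $\lceil1/\eta\rceil$. This changes $\rho^\pm$ by at most $T^{-3}$, and each reward law by $O(T^{-3})$ in total variation. The values remain in $[1,\overline\rho]$, because the flow is stationary within $1/L$ of the ends of $\mathcal I$. Since the powers of $\xi$ belong to $\mathcal H$, the norm is again at most $\overline\rho+o(1)$.

The atom at $1$ ensures $p_0+\alpha q\ge\varphi/2$. Bounding the KL divergence by the $\chi^2$-divergence gives $\mathrm{KL}(p_0\|p_0+\alpha q)\le2A^2\|q\|_*^2$. By (C.2),
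$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\big(Th^dA^2T^{2\beta-1+o(1)}\big)^{1/2}+O(T^{-2})\le T^{-4\eta+o(1)},$$
where the term $O(T^{-2})$ accounts for the SE truncation.

Apply Lemma C.1 with $r(y)=A\int_y^\infty q$, $\epsilon=T^{-\kappa-2\eta}$ and $\delta=T^{-7\eta/2}$. Its hypotheses follow from Lemma C.2 and the identity $AT^{\beta-\kappa_\beta}=T^{-\kappa-4\eta}$. On one of the two instances,
$$\Delta(T)\ge\tfrac12T^{-\kappa-5\eta}-O\big(\sqrt L\,T^{-\kappa-11\eta/2}\big)-O(1/T)\ge\tfrac14T^{-\kappa-5\eta}.$$

In both models the threshold on $T$ does not depend on the policy, and $\eta$ is arbitrarily small. This proves the first two claims.

**Hidden scale model, $\overline\rho\ge\sqrt2$.** The class of instances contains the classes for all ratios below $\sqrt2$. As the ratio increases to $\sqrt2$, we have $\kappa<a\to0$. Hence $\Delta^*_{\rm scale}(T)\ge T^{-o(1)}$. □

### C.4 Proof of Corollary 4.2

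*Finitely many arms.* Place the arms at $K$ distinct points of $[0,1]$. Let $w$ consist of one draw from each of the $K$ mixing distributions. Interpolate the resulting means and standard deviations with the SE kernel. The interpolants have uniformly bounded norms, so Theorem 2.1 applies with $\mathcal X'$ equal to these $K$ points and $\tau=0$.

For the lower bound, restrict the SE instances of Sec. C.3 to $K$ inputs that include one with $\xi=1$ and one with $\xi=-1$. The proof is unchanged.

*Estimation.* Take $\tau=0$. Estimate the tail $S(y)$ by the median of $m$ group averages of $g_{0,y}$, each over $\lfloor T/m\rfloor$ samples, clipped to $[0,1]$. By Lemma 2.1 and the argument for (A.8), at each $y\in\mathcal Y$ the error is at most $T^{-\kappa+2\eta}(S+\sqrt{S/T})$, except with probability $T^{-5}$. By Lemmas A.1 and A.6, the estimator $y_+-\int_{\mathcal Y}(1-\hat S)^Tdy$ has expected absolute error at most $T^{-\kappa+3\eta}$.

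For the lower bound, take the densities $p_0\pm Aq$ from Sec. C.3 with $\tau=0$. Their $T$-fold products are within total variation distance $o(1)$. By Lemmas A.1 and C.2 and Taylor's theorem, their expected maxima differ by at least
$$2A\Lambda[q]-O\big(\sqrt L\,T^{-2\kappa-4\eta}\big)-O(1/T)\ge\tfrac12T^{-\kappa-5\eta}$$
for small $\eta$. Le Cam's two-point inequality completes the proof. □
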